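# Sharp norm equivalence bounds for indefinite factorization preconditioners in interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rees proposed measuring the error of an interior point solve in an energy norm, and left open whether MINRES controls this norm when it is preconditioned by an incomplete factorization of the whole indefinite system. We answer this question for factorizations with $1\times1$ pivots whose preconditioned matrix lies within $\sin\phi<1$ of its sign matrix. Suppose that the elimination order has inf-sup constant at least $\cos\theta>0$ and consists of $N$ alternating runs of primal and dual unknowns. For fixed $\theta$ and $\phi$, the worst-case ratio of the error to the preconditioned residual has exact order $N^{(\theta+\phi)/\pi}$. For the primal error alone, the exact order over all orderings is $N^{1/2+\phi/\pi}$. Along the central path of a strictly feasible linear program, with the ordering and $\phi$ fixed, the residual tolerance that guarantees an error of order $\mu^{1/2}$ has order either $\mu^{1/2}$ or $\mu^{3/2}$, and a rank condition decides which.

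## 1. Introduction

Each step of a primal-dual interior point method for the linear program $\min\{f^Tx: Bx=g,\ x\ge0\}$ requires a solve with

$$\mathcal A=\begin{bmatrix}H&B^T\\B&0\end{bmatrix},\qquad H=\operatorname{diag}(s_i/x_i),$$

where $s$ is the dual slack. Rees [18] argues that an iterative solver should reduce the error to a multiple of $\mu^{1/2}$, where $\mu$ is the duality measure, in the norm of $\mathcal E=\operatorname{diag}(H,BH^{-1}B^T)$. MINRES with a preconditioner $\mathcal P$ monitors a different quantity, the $\mathcal P^{-1}$-norm of the residual. A stopping test therefore needs the best constants in

$$c\,\|e\|_{\mathcal E}\le\|\mathcal Ae\|_{\mathcal P^{-1}}\le C\,\|e\|_{\mathcal E}.\tag{1.1}$$

For the ideal block diagonal preconditioner, Rees finds $1/c=C=\kappa_0:=(1+\sqrt5)/2$. Another approach is to compute an incomplete factorization $\mathcal A\approx L\Sigma L^T$, where $\Sigma$ is a diagonal matrix of signs, and to take $\mathcal P=LL^T$ [5, 16, 20]. Whether such preconditioners satisfy (1.1) with useful constants is left open in [18, Section 3.3].

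A small example shows the difficulty. Take $B=[1\ \ 1]$ and $H=\operatorname{diag}(1/\mu,\mu)$, which is to leading order the central path scaling for $\min\{x_1:x_1+x_2=1,\ x\geq0\}$. Complete elimination in the order $x_1,y,x_2$ gives, for $v=(x_1,x_2,y)$,

$$v^T\mathcal Av=\mu^{-1}(x_1+\mu y)^2-\mu\,(y-x_2/\mu)^2+(\mu+\mu^{-1})\,x_2^2 .$$

Reversing the sign of the middle term gives $v^T\mathcal Pv$, which equals $\|\mathcal Av\|^2_{\mathcal P^{-1}}$. The eigenvalues of $\mathcal P^{-1}\mathcal A$ are exactly $\pm1$. Nevertheless the error $e=(-\mu,0,1)$ has residual norm $\mu^{1/2}$, while $\|e\|_{\mathcal E}>\mu^{-1/2}$.

How far, then, can the framework of [18] be extended to these preconditioners? The answer involves the inf-sup constant $\beta\geq\cos\theta$ of the ordering, its number of runs $N$, and the accuracy $\sin\phi<1$ of the factorization, all defined in Section 2.1. We prove the following.

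- Up to factors depending only on $\phi$, both $1/c$ and $C$ lie between $1/\beta$ and $N^{(\theta+\phi)/\pi}/\cos\theta$ (Lemma 2.1 and Theorem 2.7). This also covers quadratic programs and regularized systems.
- The exponent $(\theta+\phi)/\pi$ is optimal for every $\theta,\phi\in[0,\pi/2)$ (Theorem 3.3). In particular, no bound $\beta\ge\beta_0$ with $\beta_0<1$ gives constants independent of the dimension, even for a complete factorization.
- The primal error is controlled in every ordering, independently of $\beta$ and $\mu$. The optimal constant has order $N^{1/2+\phi/\pi}$ for fixed $\phi$, and equals $\sqrt N$ for complete factorizations (Theorem 4.3).

Section 4 also determines which fixed orderings are safe along the central path. We discuss earlier work in Section 5.

## 2. Norm equivalence for signed factorizations

### 2.1. Background

We work with the more general matrices

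$$\mathcal A=\begin{bmatrix}H&B^T\\B&-F\end{bmatrix},\qquad \widehat S=F+BH^{-1}B^T,\qquad \mathcal E=\begin{bmatrix}H&0\\0&\widehat S\end{bmatrix},$$

where $B\in\mathbb R^{m\times n}$, $H$ and $\widehat S$ are symmetric positive definite, and $F$ is symmetric positive semidefinite. We write $v=(x,y)$, and call the entries of $x$ primal and those of $y$ dual. Norms without a subscript are Euclidean or spectral.

Fix an ordering of the $n+m$ unknowns. The words *triangular* and *leading* refer to this ordering. Let $\Sigma$ be diagonal, with entry $+1$ for a primal unknown and $-1$ for a dual one. A *run* is a maximal set of consecutive unknowns of the same type, and $N\ge2$ is the number of runs.

Let $I_k$ and $J_k$ index the primal and dual unknowns among the first $k$, and put

$$\widehat S_k=F_{J_kJ_k}+B_{J_kI_k}H_{I_kI_k}^{-1}B_{J_kI_k}^T .$$

The *inf-sup constant* $\beta\ge 0$ of the ordering is defined by

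$$\beta^2=\min_{k:\,J_k\ne\emptyset}\ \min_{y\neq0}\ \frac{y^T\widehat S_k\,y}{y^T\widehat S_{J_kJ_k}\,y}.\tag{2.1}$$

For $F=0$, this is the smallest of Brezzi's constants [3] for the leading subsystems, in the norms of $\mathcal E$. If $y$ is supported on $J_k$, then minimizing over $x$ supported on $I_k$ gives

$$\min_x\|H^{-1}B^Ty-x\|_H^2=y_{J_k}^T\big(\widehat S_{J_kJ_k}-\widehat S_k\big)y_{J_k}.\tag{2.2}$$

In particular $\beta\le1$.

**Assumption 1.** *The ordering satisfies $\beta\ge\cos\theta$, where $\theta\in[0,\pi/2)$.*

The leading block $\mathcal A_k$ then has $|I_k|$ positive and $|J_k|$ negative eigenvalues. Hence there is a complete factorization $\mathcal A=L_*\Sigma L_*^T$, with $L_*$ lower triangular with positive diagonal. The preconditioner is $\mathcal P=LL^T$, where $L$ is any nonsingular lower triangular matrix with the following property.

**Assumption 2.** *The matrix $\widetilde{\mathcal A}=L^{-1}\mathcal AL^{-T}$ satisfies $\|\widetilde{\mathcal A}-\Sigma\|\le\sin\phi$, where $\phi\in[0,\pi/2)$.*

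Some scalar multiple of $L$ satisfies Assumption 2, for some $\phi$, precisely when $\Sigma\widetilde{\mathcal A}$ has positive definite symmetric part, that is, when $\widetilde{\mathcal A}$ is quasi-definite. The assumption makes every $\mathcal A_k$ nonsingular, so it implies $\beta>0$.

Clustered eigenvalues would not be an adequate substitute. For $H=\mu$, $B=1$, $F=0$ and $L=I$, with $x$ ordered first, we have $\beta=1$ and the eigenvalues of $\widetilde{\mathcal A}$ tend to $\pm1$ as $\mu\to0$. However, $\mathcal E=\operatorname{diag}(\mu,1/\mu)$, so $c\to0$.

Both constants in (1.1) are governed by the single number

$$\rho=\max_{v\ne0}\frac{\|v\|_{\mathcal E}}{\|v\|_{\mathcal P}}=\|\mathcal E^{1/2}L^{-T}\|=\max_{r\neq0}\frac{\|r\|_{\mathcal P^{-1}}}{\|r\|_{\mathcal E^{-1}}}.$$

**Lemma 2.1.** *Under Assumption 2, the best constants in (1.1) satisfy*

$$\frac\rho2\le\frac1c\le\frac{\rho}{1-\sin\phi},\qquad \frac{\rho}{\kappa_0}\le C\le\kappa_0\rho .$$

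*Proof.* We have $1/c=\|\mathcal E^{1/2}\mathcal A^{-1}L\|=\|\mathcal E^{1/2}L^{-T}\widetilde{\mathcal A}^{-1}\|$, and the singular values of $\widetilde{\mathcal A}$ lie in $[1-\sin\phi,2]$. This proves the first claim.

Next, $C=\|(\mathcal E^{-1/2}\mathcal A\mathcal E^{-1/2})\,\mathcal E^{1/2}L^{-T}\|$. A singular value decomposition of the contraction $\widehat S^{-1/2}BH^{-1/2}$ splits the matrix in parentheses into scalars $\pm1$ and blocks

$$\begin{bmatrix}1&\sigma\\\sigma&\sigma^2-1\end{bmatrix},\qquad 0\le\sigma\le1 .$$

Each block has determinant $-1$ and trace in $[0,1]$, so its eigenvalues have moduli in $[1/\kappa_0,\kappa_0]$. This is the calculation of [14] when $F=0$. ∎

### 2.2. Triangular matrices with field of values in a sector

For $\theta\in[0,\pi/2]$, let $\Gamma_\theta=\{te^{i\psi}:t\ge0,\ |\psi|\le\theta\}$. This convex sector contains the closed disc with centre $1$ and radius $\sin\theta$.

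**Lemma 2.2.** *Let $M$ be real and block upper triangular, with $N\geq2$ diagonal blocks, each an identity matrix. Suppose that $v^*Mv\in\Gamma_\theta$ for every complex $v$. Then, for every real $\xi$,*

$$\xi^TM\xi\le\min\{N,\ 6N^{2\theta/\pi}\}\,\|\xi\|^2 .$$

*Proof.* Let $\|\xi\|=1$, and split $\xi$ into blocks $\xi_1,\dots,\xi_N$. The symmetric part of $M$ is positive semidefinite. The triangle inequality for its seminorm gives $\xi^TM\xi\le(\sum_j\|\xi_j\|)^2\le N$.

For the other bound, consider the polynomial

$$p(z)=\sum_{i\le j}z^{j-i}\,\xi_i^TM_{ij}\xi_j .$$

It has degree at most $N-1$, with $p(0)=1$ and $p(1)=\xi^TM\xi$. If $|z|=1$, then $p(z)=v^*Mv$ for $v_j=z^j\xi_j$. By the Poisson formula and convexity, $p$ maps the unit disc into $\Gamma_\theta$.

We may assume that $p$ is not constant. The open mapping theorem then shows that $\theta>0$ and that the open disc is mapped into the interior of the sector. Thus $p^{\pi/(2\theta)}$ is analytic there, has positive real part, and equals $1$ at the origin. The Schwarz lemma gives

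$$\max_{|z|=t}|p(z)|\le\Big(\frac{1+t}{1-t}\Big)^{2\theta/\pi},\qquad 0<t<1 .$$

The maximum principle for the polynomial $z^{N-1}p(t/z)$, evaluated at $z=t$, gives $t^{N-1}|p(1)|\le\max_{|z|=t}|p(z)|$. Take $t=1-1/N$, so that $t^{-(N-1)}<3$. Then $|p(1)|\le3(2N)^{2\theta/\pi}\le6N^{2\theta/\pi}$. ∎

We apply this to an indefinite matrix by multiplying it by a triangular one.

**Lemma 2.3.** *Let $K=U^T\Sigma U$, with $U$ real, nonsingular and upper triangular. Let $R$ be real and upper triangular, and agree with $\Sigma$ on the diagonal block of each run. If $v^*KRv\in\Gamma_\theta$ for every complex $v$, then, for every real $v$,*

$$v^TKRv\le\min\{N,\ 6N^{2\theta/\pi}\}\,\|Uv\|^2 .$$

*Proof.* The matrix $M=U^{-T}KRU^{-1}=\Sigma URU^{-1}$ is upper triangular. On each run $\Sigma$ is $I$ or $-I$, so the corresponding diagonal block of $M$ is the identity. Apply Lemma 2.2 with $\xi=Uv$. ∎

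### 2.3. The complete factorization

To construct $R$ we use Arveson's distance formula [1], in the rectangular form obtained by repeated use of Parrott's theorem [17]. The real case follows from the complex one by taking real parts.

**Lemma 2.4** ([1, 17]). *Let $Q:Y\to X$ be a linear map between finite-dimensional inner product spaces, and let $X_1\subseteq\dots\subseteq X_l$ and $Y_1\subseteq\dots\subseteq Y_l$ be subspaces. Suppose that $\operatorname{dist}(Qy,X_k)\le\eta\|y\|$ for all $k$ and all $y\in Y_k$. Then there is a linear map $T$ with $TY_k\subseteq X_k$ for all $k$ and $\|T-Q\|\le\eta$.*

**Lemma 2.5.** *Under Assumption 1, every real $v$ satisfies*

$$\|v\|_{\mathcal E}\le\frac{\kappa_0\sqrt{12}\,N^{\theta/\pi}}{\cos\theta}\,\|L_*^Tv\| .$$

*Proof.* Give $X=\mathbb R^n$ the $H$-norm and $Y=\mathbb R^m$ the $\widehat S$-norm. Let $Q=H^{-1}B^T$, and let $X_k$ and $Y_k$ consist of the vectors supported on $I_k$ and $J_k$. By (2.1) and (2.2), Lemma 2.4 applies with $\eta=\sin\theta$. Using the resulting $T$, define

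$$R(x,y)=(x+2Ty,\,-y).$$

This map preserves every $X_k\oplus Y_k$, so it is upper triangular. It differs from $\Sigma$ only in entries with a primal row and a dual column, so it agrees with $\Sigma$ on each run.

For complex $v=(x,y)$, put $u=x+Qy$. Then

$$\begin{aligned}v^*\mathcal ARv&=u^*H(x+2Ty)-x^*HQy+y^*Fy\\&=\|u\|_H^2+\|y\|_{\widehat S}^2+2u^*H(T-Q)y .\end{aligned}$$

The last term has modulus at most $\sin\theta\,(\|u\|_H^2+\|y\|_{\widehat S}^2)$. Hence $v^*\mathcal ARv\in\Gamma_\theta$, and Lemma 2.3 with $U=L_*^T$ gives, for real $v$,

$$(1-\sin\theta)\big(\|u\|_H^2+\|y\|_{\widehat S}^2\big)\le6N^{2\theta/\pi}\|L_*^Tv\|^2 .$$

Now $1-\sin\theta\ge\frac12\cos^2\theta$. Also $\|x\|_H\le\|u\|_H+\|y\|_{\widehat S}$, which implies $\|v\|_{\mathcal E}^2\le\kappa_0^2(\|u\|_H^2+\|y\|_{\widehat S}^2)$. The result follows. ∎

### 2.4. Incomplete factorizations

The same argument compares $L$ with $L_*$. Put $V=L_*^TL^{-T}$. This matrix is upper triangular, and $\widetilde{\mathcal A}=V^T\Sigma V$.

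**Lemma 2.6.** *Under Assumption 2, $\|V^{-1}\|\le\sqrt{12}\,N^{\phi/\pi}/\cos\phi$ and $\|V\|\le2\|V^{-1}\|$.*

*Proof.* Since $\|\widetilde{\mathcal A}\Sigma-I\|\le\sin\phi$, Lemma 2.3 applies with $K=\widetilde{\mathcal A}$, $U=V$, $R=\Sigma$ and angle $\phi$. It gives $(1-\sin\phi)\|v\|^2\le6N^{2\phi/\pi}\|Vv\|^2$, which proves the first bound. The second follows from $V=\Sigma V^{-T}\widetilde{\mathcal A}$. ∎

**Theorem 2.7.** *Under Assumptions 1 and 2,*

$$\frac{\sqrt{1-\sin\phi}}{\beta}\ \le\ \rho\ \le\ \frac{40\,N^{(\theta+\phi)/\pi}}{\cos\theta\,\cos\phi}.$$

*Proof.* We have $\|L_*^Tv\|\le\|V\|\,\|v\|_{\mathcal P}$. The upper bound follows from Lemmas 2.5 and 2.6, since $24\kappa_0<40$.

For the lower bound, let $k$ and $y$ attain the minimum in (2.1). Extend $y$ by zeros and normalize it so that $\|y\|_{\widehat S}=1$. The vector $r=(0,\widehat Sy)$ has $\|r\|_{\mathcal E^{-1}}=1$. Let $r_k$ contain its first $k$ entries. The dual block of $\mathcal A_k^{-1}$ is $-\widehat S_k^{-1}$, and $\widehat S_ky_{J_k}=\beta^2\widehat S_{J_kJ_k}y_{J_k}$. Therefore $r_k^T\mathcal A_k^{-1}r_k=-\beta^{-2}$.

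As $L$ is lower triangular, the leading blocks satisfy $\mathcal A_k=L_k\widetilde{\mathcal A}_kL_k^T$, with $\|\widetilde{\mathcal A}_k-\Sigma_k\|\le\sin\phi$. Hence

$$\beta^{-2}\le\frac{\|L_k^{-1}r_k\|^2}{1-\sin\phi}\le\frac{\|L^{-1}r\|^2}{1-\sin\phi}\le\frac{\rho^2}{1-\sin\phi}.\qquad∎$$

## 3. The exponent cannot be improved

Throughout Sections 3.1–3.3 we take $F=0$, $n=m=q$, and the ordering $x_1,y_1,\dots,x_q,y_q$, so that $N=2q$.

To obtain $m<n$, one can adjoin zero columns to $B$, order them first, and extend $H$ and $L$ by an identity block. Every positive diagonal $H$ occurs on a central path at any prescribed $\mu$: take $x_i=(\mu/H_{ii})^{1/2}$, $s=Hx$, $f=s$ and $g=Bx$.

### 3.1. Fractional summation matrices

For $\theta\in[0,\pi/2)$, write $(1-z)^{-\theta/\pi}=\sum_{j\ge0}a_jz^j$. Let $W_\theta$ be the $q\times q$ lower triangular Toeplitz matrix with entries $a_{i-j}$. The coefficients are nonnegative, $a_0=1$, and Bernoulli's inequality gives

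$$\sum_{j=0}^{k-1}a_j=\prod_{j=1}^{k-1}\Big(1+\frac{\theta}{\pi j}\Big)\ge\prod_{j=1}^{k-1}\Big(1+\frac1j\Big)^{\theta/\pi}=k^{\theta/\pi}.\tag{3.1}$$

The next proof uses the phase argument of Helson and Szegő [9].

**Lemma 3.1.** *If $y$ is supported on its first $k$ entries, then the last $q-k$ entries of $W_\theta y$ have norm at most $\sin\theta\,\|W_\theta y\|$.*

*Proof.* On the unit circle, put

$$w(z)=(1-z)^{-\theta/\pi}\sum_{j=1}^ky_jz^{j-1},\qquad \chi(z)=\frac{(1-z)^{\theta/\pi}}{(1-\bar z)^{\theta/\pi}} .$$

Since $\theta/\pi<1/2$, the function $w$ belongs to the Hardy space $H^2$. Its first $q$ coefficients form $W_\theta y$. For $z\neq1$ we have $|\chi|=1$ and $|\arg\chi|\le\theta$, so $|1-\chi\cos\theta|\le\sin\theta$.

Let $\Pi$ project onto the Fourier modes $z^j$ with $j\ge k$. The function $\chi w$ has no such modes, so

$$\|\Pi w\|=\|\Pi\big((1-\chi\cos\theta)w\big)\|\le\sin\theta\,\|w\| .$$

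Equivalently, $\|\Pi w\|\le\tan\theta\,\|w-\Pi w\|$. Discarding the modes $j\ge q$ preserves this last inequality, which proves the claim. ∎

It follows that $H=I$ and $B=W_\theta^T$ satisfy Assumption 1.

### 3.2. The factors

For any unit upper triangular $B$ and positive definite $H$, the complete factor is explicit. Put $G=B^{-T}HB^{-1}$ and

$$u=Bx,\qquad t_k=y_k+\sum_{j>k}G_{kj}u_j,\qquad \xi_k^+=\frac{G_{kk}u_k+t_k}{\sqrt{G_{kk}}},\qquad \xi_k^-=\frac{t_k}{\sqrt{G_{kk}}}.\tag{3.2}$$

Then $v^T\mathcal Av=u^TGu+2u^Ty=\|\xi^+\|^2-\|\xi^-\|^2$. The map $v\mapsto\xi=(\xi_1^+,\xi_1^-,\dots,\xi_q^+,\xi_q^-)$ is upper triangular with positive diagonal, so it is $L_*^T$.

We specify the inexact factor through $V$, by setting $L^T=V^{-1}L_*^T$.

**Lemma 3.2.** *For $\phi\in[0,\pi/2)$ and either choice of sign, there are a nonsingular upper triangular $V$ with $\|V^T\Sigma V-\Sigma\|\le\sin\phi$ and a vector $\omega$ with $\|\omega\|^2=2q$, such that $\xi=V\omega$ satisfies*

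$$\xi^+=h,\qquad \xi^-=\pm h,\qquad h_k\ge\sqrt{1-\sin\phi}\;(q-k+1)^{\phi/\pi}.$$

*Proof.* Take a QR factorization $W_\phi=QU$. By Lemma 3.1, the block of $Q$ in rows $k+1,\dots,q$ and columns $1,\dots,k$ has norm at most $\sin\phi$. The opposite corner has the same norm, since both norms equal $(1-\sigma_{\min}(Q_k)^2)^{1/2}$, where $Q_k$ is the leading block. Lemma 2.4, applied to $Q^T$, therefore gives an upper triangular $T$ with $\|T-Q^T\|\le\sin\phi$.

The matrix

$$Z=(QT)^T=(U^{-1}T)^T\,W_\phi^T$$

satisfies $\|Z-I\|\le\sin\phi$. The right-hand side is an LU factorization with unit upper triangular factor. Hence the diagonal entries $d_k$ of $U^{-1}T$ are the pivots of $Z$. They are positive, because the leading minors of $Z$ are positive. Moreover $1/d_k=(Z_k^{-1})_{kk}\le1/(1-\sin\phi)$.

Let $D=\operatorname{diag}(d_k)$, $V_1=D^{-1/2}U^{-1}T$ and $V_2=D^{1/2}W_\phi^T$. The matrices $V_1$ and $V_2$ are upper triangular with the same positive diagonal, and $V_1^TV_2=Z$. Define $\xi=V\omega$ by

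$$\xi^+-\xi^-=V_1(\omega^+-\omega^-),\qquad \xi^++\xi^-=V_2(\omega^++\omega^-).$$

Because the diagonals agree, $V$ is upper triangular in the interleaved ordering. For every $\omega$,

$$|\xi^T\Sigma\xi-\omega^T\Sigma\omega|=|(\omega^+-\omega^-)^T(Z-I)(\omega^++\omega^-)|\le\sin\phi\,\|\omega\|^2 .$$

Now let $\omega$ be the vector of ones. Then $\xi^+=\xi^-=V_2\mathbf 1$, and (3.1) gives the bound on $h=V_2\mathbf 1$. For the other sign, replace $V$ by $\Sigma V\Sigma$ and $\omega$ by $\Sigma\omega$. ∎

### 3.3. The lower bound

**Theorem 3.3.** *Let $\theta,\phi\in[0,\pi/2)$ and $N=2q$. Take $H=I$, $F=0$, $B=W_\theta^T$ and the interleaved ordering. There is a factor $L$ such that Assumptions 1 and 2 hold and*

$$\rho\ \ge\ \tfrac17\sqrt{1-\sin\phi}\ N^{(\theta+\phi)/\pi}.$$

*For $\phi=0$ the factorization is complete.*

*Proof.* Take $V$, $\omega$ and $h$ from Lemma 3.2 with the positive sign, and let $v=L_*^{-T}V\omega$. Assumption 2 holds because $\widetilde{\mathcal A}=V^T\Sigma V$. Also $\|v\|_{\mathcal P}^2=\|\omega\|^2=2q$.

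Since $\xi^+=\xi^-=h$, formula (3.2) gives $x=0$ and $y_k=\sqrt{G_{kk}}\,h_k$. Here $G_{kk}\ge1$, because it is the squared norm of a column of the unit triangular matrix $B^{-1}$. By (3.1),

$$(W_\theta y)_k\ge\sqrt{1-\sin\phi}\ k^{\theta/\pi}(q-k+1)^{\phi/\pi}.$$

Both $2\theta/\pi$ and $2\phi/\pi$ are less than one, so

$$\|v\|_{\mathcal E}^2=\|W_\theta y\|^2\ge(1-\sin\phi)\,q^{2(\theta+\phi)/\pi}\sum_{k=1}^q\frac{k(q-k+1)}{q^2}.$$

The sum is at least $q/6$. Dividing by $2q$ and substituting $q=N/2$ gives $\rho^2\ge(1-\sin\phi)N^{2(\theta+\phi)/\pi}/48$. ∎

Together with Lemma 2.1 and Theorem 2.7, this shows that, for fixed $\theta$ and $\phi$, the worst-case values of $1/c$ and $C$ over orderings with at most $N$ runs are both $\Theta(N^{(\theta+\phi)/\pi})$.

### 3.4. The errors produced by MINRES

One might hope that MINRES iterates satisfy a better bound than arbitrary vectors do. Without a restriction on the right-hand side, they do not.

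**Proposition 3.4.** *Suppose that $\widetilde{\mathcal A}$ has more than $j\geq1$ distinct eigenvalues. Let $e_j$ be the error after $j$ steps of preconditioned MINRES, started from zero. The supremum of $\|e_j\|_{\mathcal E}/\|\mathcal Ae_j\|_{\mathcal P^{-1}}$, over right-hand sides with $e_j\ne0$, equals $1/c$.*

*Proof.* Let $\lambda_i$ be the distinct eigenvalues, and let $r$ have a nonzero component $r_i$ in each eigenspace. Such vectors are dense, so it suffices to show that $r$ is the $j$th MINRES residual of some system with matrix $\widetilde{\mathcal A}$.

Consider real polynomials $p$ of degree at most $j$ with $p(0)=1$. By Lagrange interpolation, this normalization reads $\sum_{i=1}^{j+1}\ell_i\,p(\lambda_i)=1$, where every $\ell_i$ is nonzero. The conditions $\ell_i\,p(\lambda_i)\ge0$, $i\le j+1$, therefore define a simplex. The function $\prod_i|p(\lambda_i)|^{\|r_i\|^2}$, with the product over all the eigenvalues, vanishes on its boundary and has a positive maximum in its interior. Differentiating the logarithm there gives

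$$\sum_i\frac{\|r_i\|^2\lambda_i^k}{p(\lambda_i)}=0,\qquad k=1,\dots,j .$$

Put $b=p(\widetilde{\mathcal A})^{-1}r$. Then $r=p(\widetilde{\mathcal A})b$ is orthogonal to $\widetilde{\mathcal A}b,\dots,\widetilde{\mathcal A}^jb$, which characterizes the MINRES residual. ∎

When $\phi>0$, the factor in Theorem 3.3 can be chosen so that all the eigenvalues are simple. We use a slightly smaller angle and then perturb $L$, which the margin between $\sqrt{48}$ and $7$ permits. A generic perturbation suffices, because the discriminant is a rational function of $L$ that is nonzero at $L_*D$ for a diagonal $D$ with distinct positive entries.

## 4. Consequences for the interior point method

The loosest test on the preconditioned residual norm that guarantees $\|e\|_{\mathcal E}\le\delta\mu^{1/2}$ is $\|\mathcal Ae\|_{\mathcal P^{-1}}\le c\,\delta\mu^{1/2}$. Orderings are usually chosen once, from the sparsity pattern, so we ask how $c$ behaves as $H$ changes.

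### 4.1. Fixed orderings

In this subsection $F=0$ and $H$ is diagonal. We assume that each $B_{J_kI_k}$ has full row rank, which is equivalent to $\beta>0$. Bridson [4] proposed placing each dual unknown after all the primal unknowns that occur in its constraint.

**Corollary 4.1.** *Fix $B$, the ordering and $\phi$. For each positive diagonal $H$, let $L$ satisfy Assumption 2. Then $c$ is bounded away from zero uniformly in $H$ if and only if the ordering obeys Bridson's rule. If it does, and the pattern of $L$ lies within that of the symbolic complete factor, then $\rho\le57/\cos\phi$.*

*Proof.* Under the rule $\widehat S_k=\widehat S_{J_kJ_k}$, so $\beta=1$. If the rule fails, then $B_{ji}\ne0$ for some $k$, $j\in J_k$ and $i\notin I_k$. Letting $H_{ii}\to0$ sends $\beta$ to zero. The first claim follows from Lemma 2.1 and Theorem 2.7.

Under the rule, a primal row of $\mathcal A$ has no nonzero to the left of the diagonal, and the same is then true of $L$. Thus $L$ remains triangular when all the primal unknowns are moved to the front. Apply Theorem 2.7 with $N=2$ and $\theta=0$. ∎

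Now fix a linear program with strictly feasible primal and dual. Its central path converges to a strictly complementary solution (see, e.g., [22]). Let $\mathcal B$ be the support of the primal limit. We write $\asymp$ for two-sided bounds with constants independent of $\mu$, using the positive semidefinite order for matrices.

**Corollary 4.2.** *Let Assumption 2 hold along the central path, with fixed $\phi$ and a fixed ordering. If*

$$\operatorname{rank}B_{J_k,\,I_k\cap\mathcal B}=\operatorname{rank}B_{J_k,\,\mathcal B}\qquad\text{for all }k,$$

*then $c\asymp1$ as $\mu\to0$. Otherwise $c\asymp\mu$. The loosest safe tolerance therefore has order $\delta\mu^{1/2}$ in the first case and $\delta\mu^{3/2}$ in the second.*

*Proof.* On the central path $H_{ii}^{-1}=x_i^2/\mu=\mu/s_i^2$. This is $\asymp1/\mu$ for $i\in\mathcal B$ and $\asymp\mu$ otherwise. Write $B'=B_{J_k,I_k\cap\mathcal B}$ and $B''=B_{J_k,\mathcal B}$. As $B_{J_kI_k}$ has full row rank,

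$$\mu\widehat S_k\asymp B'B'^T+\mu^2I,\qquad \mu\widehat S_{J_kJ_k}\asymp B''B''^T+\mu^2I .$$

The range of $B'$ is contained in that of $B''$. If the ranges coincide, the two matrices are uniformly equivalent. Otherwise there is a $y$ with $B'^Ty=0$ and $B''^Ty\ne0$, and the inner minimum in (2.1) is $\asymp\mu^2$. Thus $\beta\asymp1$ or $\beta\asymp\mu$. Lemma 2.1 and Theorem 2.7, with $\cos\theta=\beta$, give $c\asymp\beta$. ∎

### 4.2. The primal error

A poor ordering does much less harm to the primal part of the error $e=(e^x,e^y)$.

**Theorem 4.3.** *In the setting of Section 2.1, Assumption 2 implies*

$$\|e^x\|_H\le\frac{4N^{1/2+\phi/\pi}}{\cos\phi}\,\|\mathcal Ae\|_{\mathcal P^{-1}} .$$

*For $\phi=0$ the constant can be replaced by $\sqrt N$. Conversely, let $N$ be even. Even for $F=0$, diagonal $H$ and bidiagonal $B$, no constant smaller than $\frac15\sqrt{1-\sin\phi}\,N^{1/2+\phi/\pi}$ is valid in general, and for $\phi=0$ none smaller than $\sqrt N$ is valid.*

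*Proof.* The symmetric part of $\mathcal A\Sigma$ is $\operatorname{diag}(H,F)$, which is positive semidefinite. Lemma 2.3, with $R=\Sigma$ and angle $\pi/2$, gives $\|e^x\|_H\le\sqrt N\,\|L_*^Te\|$. Since $L^{-1}\mathcal Ae=V^T\Sigma L_*^Te$, we have $\|L_*^Te\|\le\|V^{-1}\|\,\|\mathcal Ae\|_{\mathcal P^{-1}}$. Now apply Lemma 2.6. For $\phi=0$, uniqueness of the factorization up to column signs gives $\|V^{-1}\|=1$.

For the converse, use the setting of Section 3. Let $B$ have $1$ on the diagonal and $-1$ on the superdiagonal, and let $H=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$. In (3.2) we then have $x_1=\sum_ku_k$, and $G_{kk}\to1$ as $\varepsilon\to0$. Take the negative sign in Lemma 3.2, and put $e=L_*^{-T}V\omega$. Then $u_k=2h_k/\sqrt{G_{kk}}$, so

$$\liminf_{\varepsilon\to0}\|e^x\|_H\ge2\sum_kh_k\ge\frac{2\sqrt{1-\sin\phi}\ q^{1+\phi/\pi}}{1+\phi/\pi}.$$

On the other hand, $\|\mathcal Ae\|_{\mathcal P^{-1}}=\|\widetilde{\mathcal A}\omega\|\le(1+\sin\phi)\sqrt{2q}$. Taking the quotient, with $N=2q$, gives both lower bounds. ∎

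When $\Delta s$ is recovered from the linearized complementarity equation, its error is $-He^x$, whose $H^{-1}$-norm is $\|e^x\|_H$. Theorem 4.3 therefore controls the errors in both $\Delta x$ and $\Delta s$. The primal bound is also the only part of the energy norm condition used in the proof of [18, Lemma 2.5]. The residual reduction condition in [18, Assumption 3] is a separate requirement.

### 4.3. Summary

Table 4.1 lists sufficient tolerances for the preconditioned residual.

| Ordering | Error bounded by $\delta\mu^{1/2}$ | Tolerance | Reference |
|---|---|---|---|
| Bridson's rule, with the pattern condition | $\Vert e\Vert_{\mathcal E}$ | $\delta\mu^{1/2}$ | Cor. 4.1 |
| $\beta\ge\cos\theta$ | $\Vert e\Vert_{\mathcal E}$ | $N^{-(\theta+\phi)/\pi}\cos\theta\ \delta\mu^{1/2}$ | Thm. 2.7 |
| any | $\Vert e^x\Vert_H$ | $N^{-1/2-\phi/\pi}\,\delta\mu^{1/2}$ | Thm. 4.3 |

*Table 4.1: Tolerances for linear programs under Assumption 2, omitting factors that depend only on $\phi$.*

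For a regularized system with $F$ positive definite, we have $\widehat S_k\succeq F_{J_kJ_k}$. Hence every ordering satisfies Assumption 1 with $\tan\theta=\|F^{-1/2}BH^{-1/2}\|$.

## 5. Prior work

### 5.1. Saddle point systems and their factorizations

Wathen [21] discusses how a preconditioner determines the norm in which a minimum residual method converges. Sharp stability constants for saddle point problems are derived by Krendl, Simoncini and Zulehner [12]. Rees [18] studies (1.1) for the Schur complement and augmented Lagrangian preconditioners.

Positive definite preconditioners built from indefinite factorizations go back to Gill, Murray, Ponceleón and Saunders [5]. Signed incomplete versions were developed by Scott and Tůma [20] and by Orban [16]. The factorization of Greif, He and Liu [8] also uses $2\times2$ pivots, which our results do not cover. Replacing such a pivot by its absolute value can destroy the equivalence already for $n=m=1$: in the example following Assumption 2, $|\mathcal A|\to I$.

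The growth of complete factors has been studied in connection with rounding errors. Golub and Van Loan [7] treat matrices with positive definite symmetric part, and Gill, Saunders and Shinnerl [6] apply this analysis to quasi-definite matrices by multiplying by $\Sigma$. We use that device in Lemma 2.6 and Theorem 4.3.

The closest result that we know is due to Rozložník, Okulicka-Dłużewska and Smoktunowicz [19]. They bound $\|L_*^{-1}\|^2$ in terms of $\|\mathcal A^{-1}\|$ and a sum of the norms $\|\mathcal A_k^{-1}\|$ over the sign changes. In coordinates where $\mathcal E=I$, this and Brezzi's estimates give $\rho=O(N^{1/2}/\beta)$ for complete factorizations. Theorems 2.7 and 3.3 replace the exponent $1/2$ by its optimal value $(\arccos\beta)/\pi$, and also determine the exponent for inexact factorizations.

### 5.2. Bases and triangular truncation

The columns of $L_*^{-T}$ form a basis whose partial sum projections are controlled by $\beta$. McCarthy and Schwartz [13] and Nikolski [15] give sublinear power bounds for the unconditional constants of such bases in Hilbert space. The use of power weights to construct conditional bases is due to Babenko [2], and lies behind our choice of $W_\theta$.

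Lemma 2.2 is a counterpart for sectors of Kahan's logarithmic inequality [11] between the Hermitian and skew-Hermitian parts of a matrix with real spectrum. The passage between triangular matrices and polynomials on the circle is also classical; see Haagerup and de la Harpe [10]. We claim no novelty for these function-theoretic tools. Our contribution is the multiplier in Lemma 2.5, which converts the inf-sup constant into a sector angle without loss, together with the resulting bounds and the examples that attain them.

## 6. Conclusion

For signed factorizations with $1\times1$ pivots that satisfy Assumption 2, we have determined how far the norm equivalence of [18] extends. In fixed dimension and for fixed $\phi$, the constants are independent of $\mu$ exactly when the ordering is uniformly inf-sup stable. For fixed angles, their worst-case growth in the number of runs is exactly $N^{(\theta+\phi)/\pi}$. The primal error is controlled independently of $\mu$ in every ordering.

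These are worst-case results in exact arithmetic. The constraint matrix in Theorem 3.3 is a full triangular matrix when $\theta>0$, and for $\phi>0$ the factor is constructed directly. Particular sparsity patterns or dropping rules may admit smaller exponents.
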